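\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\Pin}{P_{\rm in}}
\newcommand{\Pout}{P_{\rm out}}

\begin{document}
\title{Optimal Network Traffic for Stable Cooperative Split Conversion
of MDS Codes with $r^F\le k^F$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A split conversion turns one codeword of a $[\lambda k^F+r^I,\lambda k^F]$ MDS code into $\lambda$ codewords of a $[k^F+r^F,k^F]$ MDS code.
Wang and Hu recently settled the last open range for the bandwidth of stable linear split conversion when all data pass through a central coordinator.
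This quantity can be almost twice the network traffic that the conversion needs.

In this work, we remove the coordinator.
We study stable \emph{cooperative} conversion, in which old nodes send data directly to initially empty new nodes, and the new nodes exchange any number of messages.
Codes and procedures may be nonlinear, and the subpacketization is unrestricted.
For $r^F\le\min\{k^F,r^I\}$, we determine the closure of the set of achievable pairs of read and exchange bandwidth.
The theorem of Wang and Hu gives the read bandwidth at one end of this tradeoff.
For all $r^F\le k^F$, we determine the optimal total traffic.
It has a closed form, attained by explicit codes, outside a specified range where it is the value of a linear program in three variables.
When $r^I$ is a multiple of $k^F+r^F$, or is at least $(1+\sqrt\lambda)(k^F+r^F)$, the closed form is optimal even if every node may send messages to every other node.
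\end{abstract}

\section{Introduction}

The reliability of storage devices changes with their age, and a storage system saves space by changing its erasure code accordingly~\cite{KRG}.
Each such change loads the network.
Convertible codes, introduced by Maturana and Rashmi~\cite{MRconv}, are designed to make this load small.
We consider the \emph{split regime}, in which a codeword of an $[n^I,k^I=\lambda k^F]$ MDS code becomes $\lambda$ codewords of an $[n^F,k^F]$ MDS code.
Write $r^I=n^I-k^I$ and $r^F=n^F-k^F$, and let each node store $\ell$ subsymbols.
A \emph{stable} conversion keeps $k^I$ nodes, retires $r^I$ nodes, and fills $\lambda r^F$ new nodes.

In the established model~\cite{MRmerge,MRsplit}, a coordinator reads $R$ subsymbols and then writes $\lambda r^F\ell$ subsymbols.
Maturana and Rashmi~\cite{MRsplit} gave the first bounds and constructions for the split regime.
Wang and Hu~\cite{WH25} and Singhvi, Chopra and Rashmi~\cite{SCR} proved those constructions optimal for $r^I\le k^F$.
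Wang and Hu~\cite{WH} then found the minimum of $R$ for linear conversion in the remaining range $r^F<k^F<r^I$, where the answer has three cases.
Recent bounds for locally repairable codes~\cite{SF} and for general linear codes~\cite{Ge} also assume a coordinator.

The first case of~\cite{WH} suggests that the coordinator is expensive.
For $r^I\ge k^I$, it reads exactly as much as it writes, so it compresses nothing and doubles the traffic.
However, it cannot simply be bypassed.
Every retired node mixes the data of all $\lambda$ final codewords, and some machine has to separate them.
This leads to the question of how much traffic a split needs when the storage nodes do this work themselves.

We borrow our model from cooperative repair~\cite{HuEtAl,ShumHu,YeBarg}, allowing any number of exchange rounds.
Unlike in repair, the new nodes belong to different codewords, and each must end up with no dependence on the data of the others.
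Encoding without a coordinator has also been studied, under a different cost measure~\cite{WR}.
The work on the merge regime cited in~\cite{WH} appears to include a cooperative variant, which we were unable to consult, and we claim no priority for the model.
Our main contributions, all for stable conversion, are the following.

\begin{itemize}
\item \textbf{The read--exchange tradeoff for $r^F\le\min\{k^F,r^I\}$.}
Theorem~\ref{thm:region} describes the closure of the achievable region for cooperative procedures, with no linearity assumption.
The tradeoff runs from the minimum read bandwidth of~\cite{MRsplit,WH25,SCR,WH} to a point where the new nodes do not communicate at all.

\item \textbf{The optimal total traffic for $r^F\le k^F$.}
Theorem~\ref{thm:total} shows that the least total traffic of a cooperative procedure is
\begin{equation}\label{eq:main}
T^*=\left(\lambda(n^F-1)-\frac{\lambda\bigl[(k^F-1)r^I-(\lambda-1)r^F\bigr]^+}{(\lambda-1)r^F+\max\{r^I,r^F\}}\right)\ell,
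\end{equation}
where $[u]^+=\max\{u,0\}$.
The only exception is a specified part of the third case of~\cite{WH}, where Theorem~\ref{thm:region} gives the optimum instead.
The value $T^*$ is attained by explicit codes with linear field size and polynomial subpacketization.

\item \textbf{Optimality among all procedures for large $r^I$.}
If $n^F\mid r^I$ or $r^I\ge(1+\sqrt\lambda)n^F$, Theorem~\ref{thm:general} shows that $T^*$ remains optimal when old nodes may also receive and relay messages.
This holds for $r^F>k^F$ as well.
A small example shows that some condition on the parameters is necessary.
\end{itemize}

For fixed $\lambda$ and $r^F<k^F$, the ratio of $T^*$ to the optimal total bandwidth with a coordinator tends to $1/2$ as $r^I$ grows.
There is also a gain at high rates.
Splitting a $[15,12]$ code into two $[9,6]$ codes costs $16\ell$ by re-encoding inside each final codeword.
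It costs $15\ell$ with an optimal coordinator, or $14\ell$ if that coordinator runs on a new node, whereas $T^*=12\ell$.

Section~\ref{sec:prelim} sets up the model.
Section~\ref{sec:bounds} states the three theorems and proves the lower bounds.
Section~\ref{sec:constr} gives the matching constructions, and Section~\ref{sec:concl} lists the open cases.

\section{Preliminaries}\label{sec:prelim}

Let $[a]=\{0,\ldots,a-1\}$. We assume $\lambda\ge2$ and $k^F,r^F,r^I\ge1$, and abbreviate
\[
k=k^F,\quad r=r^F,\quad n=k+r,\quad g=r^I,\quad K=\lambda k,\quad \mu=\lambda-1,\quad L=\mu r,\quad G=L+g.
\]
Following~\cite{WH}, we put $m=\lfloor(g-1)/k\rfloor$, $\delta=g-mk$, $h=\lambda-m$, and
\[
\Delta=g(k-r)+Kr,\qquad \Gamma=\frac{g(mk+hr)}{K\delta}.
\]
Thus $1\le\delta\le k$.
The range $r<k<g$ is divided into \emph{Case I} ($g\ge K$), \emph{Case II} ($g<K$, $\Gamma\ge1$) and \emph{Case III} ($g<K$, $\Gamma<1$).
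In Case III we have $\lambda\delta>gm+ghr/k\ge g+hr$, and therefore
\begin{equation}\label{eq:III}
\mu\delta>mk+hr,\qquad \delta>r,\qquad h\ge2 .
\end{equation}

Fix a finite field $\F_q$. Every node stores a vector in $\F_q^\ell$, whose positions we call \emph{rows}.
Codes need not be linear.
In a stable split there are $K$ unchanged \emph{data nodes} and $g$ retired \emph{parity nodes}; together these are the \emph{old nodes}.
For $t\in[\lambda]$, \emph{group $t$} consists of the nodes of the $t$-th final codeword.
It has $k$ data nodes, with content $X_t$, and a set $N_t$ of $r$ new nodes.
By the MDS property, any $K$ old nodes determine all the data, and any $k$ nodes of a group determine that group.

\begin{definition}
A \emph{procedure} is a finite sequence of messages, each with a fixed sender, a single fixed receiver and a fixed length.
A message is any function of the sender's initial content and of the messages it received earlier.
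New nodes start empty, and at the end each must be able to compute its final content.
The procedure is \emph{cooperative} if all receivers are new nodes.
\end{definition}

The \emph{total traffic} $T$ is the sum of the message lengths.
In a cooperative procedure $T=R+E$, where the \emph{read bandwidth} $R$ is sent by old nodes and the \emph{exchange bandwidth} $E$ is sent by new nodes.
Auxiliary machines, such as a coordinator, can be simulated on one new node at no extra cost.
Conversely, a coordinator can simulate all the new nodes, so the least possible $R$ is the same in the two models. Put
\[
\rho=\frac{R}{\lambda r\ell},\qquad \xi=\frac{E}{\lambda r\ell},\qquad \tau=\frac{T}{\lambda r\ell}.
\]
Let $\cR$ be the closure of the set of points that are coordinatewise at least the pair $(\rho,\xi)$ of some cooperative procedure, for some $\ell$ and some MDS codes.

Running several schemes on disjoint sets of rows shows that $\cR$ is convex.
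A scheme over an extension of $\F_q$ is also a scheme over $\F_q$ with larger $\ell$.
Finally, we may let the $\lambda$ final codes differ.
To make them equal, run $\lambda$ copies of the scheme with the roles of the groups shifted cyclically, and reorder the rows in each group.

In the lower bounds the data are uniformly distributed, and lengths and entropies are measured in units of $\ell$ subsymbols.
We use the standard cut-set argument~\cite{Dimakis} in the following form.

\begin{lemma}\label{lem:cut}
Let $S$ be a set of nodes that includes exactly $o$ old nodes.
Suppose that the contents of its old nodes and the final contents of its new nodes determine all the data.
Then, in any procedure, the messages entering $S$ have entropy at least $K-o$ given the contents of the old nodes in $S$.
In particular, their total length is at least $K-o$.
\end{lemma}

\begin{proof}
By induction on time, the old contents in $S$ and the messages that have entered $S$ determine everything received so far by nodes of $S$.
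At the end they therefore determine the data, whose entropy is $K$.
The old contents in $S$ have entropy at most $o$.
\end{proof}

\section{Families of Cut Inequalities and Lower Bounds}\label{sec:bounds}

In the first three subsections, procedures are cooperative and $r\le k$.

\subsection{Two Families of Cut Inequalities}

We divide the traffic into five parts, each normalized by $\lambda r\ell$.
Let $x_0$ and $x_1$ be the amounts sent by data nodes within their own group and to other groups, respectively.
Define $z_0$ and $z_1$ in the same way for new nodes, and let $y$ be the amount sent by parity nodes.
Then $\rho=x_0+x_1+y$ and $\xi=z_0+z_1$.

Let $\Pi$ be the convex hull of the integer points $(s,j)$ with $0\le s\le\mu$ and $0\le j\le\min\{g,sk\}$. Explicitly,
\begin{equation}\label{eq:Pi}
\Pi=\bigl\{(s,j):0\le s\le\mu,\ 0\le j\le\min\{sk,\ m(k-\delta)+\delta s,\ g\}\bigr\}.
\end{equation}

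\begin{lemma}\label{lem:first}
For every real $e\in[1,r]$ and every $(s,j)\in\Pi$,
\begin{equation}\label{eq:first}
\frac ek\,x_0+\frac{j+(\mu-s)e}{\mu k}\,x_1+\Bigl(1-\frac jg\Bigr)y+\frac{r-e}{r-1}\,z_0+\Bigl(1-\frac{(\mu-s)e}{L}\Bigr)z_1\ge1 .
\end{equation}
If $r=1$, then $z_0=0$ and its term is omitted.
\end{lemma}

\begin{proof}
The left side is affine in $e$ and affine in $(s,j)$, so we may assume that $e,s,j$ are integers.
Build a set $S$ as follows, making every choice uniformly at random.
Choose a set $\cA$ of $a=\lambda-s$ groups, and from each of them take $e$ new nodes and $k-e$ data nodes.
Take all but $j$ of the $sk$ data nodes of the other groups, and take $j$ parity nodes.

The set $S$ has $K-ae$ old nodes.
It determines the groups in $\cA$, hence $K$ old nodes, and hence all the data.
By Lemma~\ref{lem:cut}, at least $ae$ units enter $S$.
A given new node lies in $S$ with probability $ae/(\lambda r)$.
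Conditioned on this event, the five coefficients in \eqref{eq:first} are the probabilities that a sender of each type lies outside $S$.
Taking expectations proves the claim.
\end{proof}

For a triple $(x,y,z)$ of nonnegative numbers, write
\[
\beta=\frac{x}{\mu k},\qquad \sigma=\frac yg,\qquad \nu=\frac zL .
\]
For integers $1\le a\le w\le\lambda$, put $b=w-a$, $d=\min\{g,(\lambda-a)k\}$ and $j=\min\{g,bk\}$, and define
\begin{align}
\Phi_{a,w}(x,y,z)&=\bigl[(w-1)ar+wd-j\bigr]\beta+w(g-d)\sigma+w(\lambda-w)r\nu-a\label{eq:Phi}\\
&=\bigl[wd-j+b(\lambda-w)r\bigr]\beta+w(g-d)\sigma+w(\lambda-w)r(\nu-\beta)-a(1-L\beta).\label{eq:Phi2}
\end{align}

\begin{lemma}\label{lem:second}
If
\begin{equation}\label{eq:cond}
(\lambda-w)(ar+j)\le w(d-j),
\end{equation}
then $\Phi_{a,w}(x_0+x_1,y,\xi)\ge0$.
\end{lemma}

\begin{proof}
Again all choices are uniform.
Choose sets of groups $\cA\subseteq\cW$ of sizes $a$ and $w$.
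Let $S$ consist of the new nodes of the groups in $\cW$ and of all old nodes except the following:
$r$ data nodes from each group in $\cA$, a total of $j$ data nodes from the groups in $\cW\setminus\cA$, a total of $d-j$ data nodes from the groups outside $\cW$, and $g-d$ parity nodes.

The set $S$ has $K-ar$ old nodes and determines the groups in $\cA$, so it determines all the data.
Take expectations in Lemma~\ref{lem:cut} and divide by $r$. This gives
\[
\frac{ar+j}{k}\,x_0+\frac{(w-1)(ar+j)+w(d-j)}{\mu k}\,x_1+w\Bigl(1-\frac dg\Bigr)y+\frac{w(\lambda-w)}{\mu}\,z_1\ge a .
\]
Condition \eqref{eq:cond} says that the coefficient of $x_0$ is at most that of $x_1$. Since $z_1\le\xi$, the claim follows.
\end{proof}

\begin{remark}
Condition \eqref{eq:cond} always holds for $w=\lambda$.
The inequalities $\Phi_{a,\lambda}\ge0$ do not involve the exchange bandwidth, and they are exactly the rank inequalities of Wang and Hu~\cite{WH}.
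Our averaging over the groups in $\cA$ and over the omitted nodes follows their proof.
\end{remark}

\subsection{The Optimal Tradeoff for $r\le\min\{k,g\}$}

Define four points of the $(\rho,\xi)$-plane:
\[
\Pin=\Bigl(\frac kr,\frac{r-1}r\Bigr),\quad \Pin^0=(k,0),\quad
\Pout=(\rho_*,\xi_*)=\Bigl(\frac{\mu k+g}{G},\frac LG\Bigr),\quad \Pout^0=\Bigl(\frac{\mu k+g}{g},0\Bigr).
\]
At the first two points a new node will be built only from inside its group, and at the last two only from outside it.
Define a set $\cQ$ of triples $(x,y,z)$ as follows.
\begin{itemize}
\item If $g\le k$ or $r=k$, then $\cQ$ is empty.
\item In Case I, $\cQ=\{(0,\ 1,\ \mu k/g)\}$.
\item In Case II, $\cQ=\{(k(K-g)/\Delta,\ kg/\Delta,\ 1-k^2/\Delta)\}$.
\item In Case III, $\cQ$ consists of the triples with $x,y\ge0$, $x+y\le\rho_*$, $z\ge\xi_*$, and $\Phi_{a,w}\ge0$ for
\begin{equation}\label{eq:six}
(a,w)\in\{(\lambda,\lambda),\ (h,\lambda),\ (h-1,\lambda),\ (h,h),\ (h-1,h-1),\ (h-1,\lambda-1)\}.
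\end{equation}
\end{itemize}

\begin{thm}\label{thm:region}
For stable cooperative split conversion of MDS codes with $r\le\min\{k,g\}$,
\[
\cR=\operatorname{conv}\Bigl(\{\Pin,\Pin^0,\Pout,\Pout^0\}\cup\{(x+y,z):(x,y,z)\in\cQ\}\Bigr)+\mathbb R_{\ge0}^2 .
\]
\end{thm}

The next lemma is used for both directions of the theorem.

\begin{lemma}\label{lem:Q}
Every triple in $\cQ$ satisfies
\begin{equation}\label{eq:feas}
\beta\le\sigma\le\frac1{\lambda r},\qquad \beta\le\nu,\qquad \Phi_{a,w}\ge0\quad(1\le a\le w\le\lambda).
\end{equation}
Moreover, if $(\lambda-a)k\le g$, then $\Phi_{a,a}=0$ in Cases I and II, and $\Phi_{a,\lambda}=0$ in Case II.
\end{lemma}

\begin{proof}
\emph{Cases I and II.}
We have $(\beta,\sigma)=(0,1/g)$ in Case I and $(\beta,\sigma)=\bigl(\frac{K-g}{\mu\Delta},\frac k\Delta\bigr)$ in Case II.
In both cases $\beta\le\sigma\le1/(\lambda r)$, $L\beta+g\sigma=1$, and $r(\nu-\beta)=k(\sigma-\beta)$.
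Substituting into \eqref{eq:Phi2}, and then using $j\le bk$, $d\le(\lambda-a)k$ and $w\le\lambda$, we get
\begin{align*}
\Phi_{a,w}&=bg\sigma-j\beta+b(\lambda-w)r\beta-w\bigl(d-(\lambda-w)k\bigr)(\sigma-\beta)\\
&\ge b\bigl[g\sigma-k\beta-K(\sigma-\beta)\bigr].
\end{align*}
The last bracket equals $1-K/g\ge0$ in Case I and $0$ in Case II.
Equality holds when $d=(\lambda-a)k$ and $w\in\{a,\lambda\}$.

\emph{Case III.}
The inequality $\Phi_{\lambda,\lambda}\ge0$ reads $\frac rkx+y\ge1$.
Together with $x+y\le\rho_*$, it gives $\beta\le1/G\le\sigma$. Also $\nu\ge1/G$.
Put $\Theta=g+(h-1)r$. The inequality $\Phi_{h-1,\lambda}\ge0$ reads $x\ge(h-1)k/\Theta$, so
\[
\sigma\le\frac1g\Bigl(\rho_*-\frac{(h-1)k}{\Theta}\Bigr)=\frac{\Theta+mk}{G\Theta}.
\]
This is at most $1/(\lambda r)$ exactly when $\lambda r\cdot mk\le\Theta(g-r)$.
The latter holds because $\delta>r$ gives $\Theta\ge\lambda r$ and $g-r\ge mk$.

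It remains to deduce all inequalities $\Phi_{a,w}\ge0$ from those in \eqref{eq:six}.
First let $a\ge h$. Then $d=(\lambda-a)k$ and $j=bk$, so \eqref{eq:Phi} is concave in $w$, and it suffices to take $w\in\{a,\lambda\}$.
Both $\Phi_{a,a}/a$ and $\Phi_{a,\lambda}$ are affine in $a$, so it suffices to take $a\in\{h,\lambda\}$.

Now let $a\le h-1$, so that $d=g$.
For fixed $b$, expression \eqref{eq:Phi} is a quadratic in $a$ with leading coefficient $r(\beta-\nu)\le0$, and it is nonnegative at $a=0$.
It therefore suffices to take $a$ as large as possible, that is, $a=h-1$ or $w=\lambda$.
The function $\Phi_{a,\lambda}=\mu(ar+g)\beta-a$ is affine in $a$ and nonnegative at $a=0$, so here too it suffices to take $a=h-1$.
Finally, $\Phi_{h-1,w}$ is concave for $h-1\le w\le\lambda-1$, since $j=bk$ on this interval.
Only the pairs in \eqref{eq:six} remain.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:region}]
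The right side is closed, so it is enough to show that it contains the pair $(\rho,\xi)$ of every procedure.

\emph{Step 1: $\xi\le\xi_*$.}
Apply Lemma~\ref{lem:first} with $e=1$, $s=\mu$ and $j=\mu kg/(\mu k+g)$. We obtain
\begin{equation}\label{eq:F1}
\max\Bigl\{\frac1k,\frac{g}{\mu k+g}\Bigr\}\rho+\xi\ge1 .
\end{equation}
If $\mu k\le g(k-1)$, the boundary line passes through $\Pout^0$ and $\Pout$, and we are done.
Otherwise it passes through $\Pin^0$ and $\Pin$, and we also need the line through $\Pin$ and $\Pout$. Put
\[
\psi=\frac{g(k-r)}{\mu k-g(r-1)}\in[0,1),\qquad e=r-(r-1)\psi,\qquad j=\mu\psi,\qquad s=\frac je .
\]
The choice of $\psi$ gives $1-j/g=e/k$.
Hence $s\le\mu$ and $j\le\min\{sk,g\}$.
The remaining condition in \eqref{eq:Pi} is $j(1-\delta/e)\le m(k-\delta)$, which is clear if $e\le\delta$.
If $e>\delta$, then $m\ge1$, because $e\le r\le g$.
In that case $j=g-ge/k\le g-e<mk$ and $1-\delta/e\le1-\delta/k$, so the condition holds again.
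Thus $(s,j)\in\Pi$, and \eqref{eq:first} becomes
\[
\frac ek\,\rho+\psi\xi\ge1 .
\]
Equality holds at $\Pin$ and at $\Pout$. Together with \eqref{eq:F1}, this covers all $\xi\le\xi_*$.

\emph{Step 2: $\xi\ge\xi_*$.}
Put $x=x_0+x_1$ and $z=\xi$. Lemma~\ref{lem:second} for the pair $(\lambda,\lambda)$ gives
\begin{equation}\label{eq:zero}
\frac rk\,x+y\ge1 .
\end{equation}
If $r=k$, then $\rho\ge1=\rho_*$.
If $g\le k$, the pair $(\lambda-1,\lambda)$ gives $x\ge\mu k/G$, so $\rho\ge1+(1-r/k)x\ge\rho_*$.
In both situations $(\rho,\xi)\ge\Pout$.

In Cases I and II, let $a=\max\{h,1\}$, so that $d=(\lambda-a)k$.
The pair $(a,a)$ satisfies \eqref{eq:cond} because $r\le k$.
In $\Phi_{a,a}$, the ratio of the coefficient of $x$ to that of $y$ is at least $1$.
Indeed, it equals $g/(g-\mu k)$ in Case I and $g(mk+(h-1)r)/(\mu k\delta)\ge\Gamma$ in Case II.
In \eqref{eq:zero} this ratio is less than $1$.
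Some nonnegative combination of the two inequalities therefore has the form $\kappa\rho+\kappa'\xi\ge1$ with $\kappa,\kappa'>0$.
Both inequalities are tight at the triple in $\cQ$, by Lemma~\ref{lem:Q}.
They are also tight at $\beta=\sigma=\nu=1/G$, which corresponds to $\Pout$.
So $(\rho,\xi)$ lies on or above the line through these two points.

It remains to bound $\rho$ alone in these cases. In Case I, \eqref{eq:zero} gives $\rho\ge1$.
In Case II, the inequality $\Phi_{h,\lambda}\ge0$ has coefficient ratio $\Gamma\ge1$, does not involve $z$, and is tight on $\cQ$.
Combining it with \eqref{eq:zero} gives $\rho\ge kK/\Delta$.
In both cases $(\rho,\xi)$ dominates a point of the segment from $\Pout$ to the image of $\cQ$.

In Case III, all pairs in \eqref{eq:six} satisfy \eqref{eq:cond}.
For the last three, the condition reduces to $r\le k$, to $(m+1)r\le g$, and to $mk+(h-1)r\le\mu\delta$, respectively.
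The latter two follow from \eqref{eq:III}.
Hence either $\rho\ge\rho_*$ or $(x,y,z)\in\cQ$.
\end{proof}

\subsection{The Optimal Total Traffic for $r\le k$}

\begin{thm}\label{thm:total}
Let $r\le k$, and exclude the parameters in Case III that satisfy $L<k-\delta$.
Then every stable cooperative split conversion of MDS codes has $T\ge T^*$, with $T^*$ as in \eqref{eq:main}, and equality is attained for suitable $\ell$.
For the excluded parameters, the infimum of $\tau$ is $\min\{x+y+z:(x,y,z)\in\cQ\}$.
\end{thm}

For $g\ge r$, formula \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:two}
\frac{T^*}{\lambda r\ell}=\min\Bigl\{\frac{n-1}{r},\ 1+\frac{\mu k}{G}\Bigr\}.
\end{equation}
The two terms are the values of $\tau$ at $\Pin$ and $\Pout$. The second is smaller exactly when $(k-1)g>L$.

To cover $g<r$ as well, we refine the cut argument.
We first account for the traffic that a new node wastes by reading its own group.
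We then treat each set $N_t$ as a single receiver and replace message lengths by conditional entropies.

\begin{lemma}\label{lem:merged}
For every cooperative procedure with $r\le k$, there are numbers $\hat x_0,\hat x_1,\hat y,\hat z\ge0$ such that
\begin{gather}
\tau\ge\frac{n-1}{r}\,\hat x_0+\hat x_1+\hat y+\hat z,\label{eq:m1}\\
\hat x_0+\frac{j+(\mu-s)r}{\mu k}\,\hat x_1+\Bigl(1-\frac jg\Bigr)\hat y+\frac s\mu\,\hat z\ge1\qquad\text{for all }(s,j)\in\Pi,\label{eq:m2}\\
\hat x_0+\frac rk\,\hat x_1\ge1-\frac{g}{\lambda r}.\label{eq:m3}
\end{gather}
\end{lemma}

\begin{proof}
Let $V_v$ be the list of messages received by a new node $v$, and let $U_t$ be the list of messages entering $N_t$ from outside $N_t$.
Put $J=\frac1{\lambda r}\sum_tH(U_t\mid X_t)$.

Let $v\in N_t$, and let $X'$ be the content of some $k-1$ data nodes of group $t$.
Since $V_v$ and $X'$ determine $X_t$, we have $H(V_v\mid X')=1+H(V_v\mid X_t)$.
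The left side is at most the total length of the messages that $v$ receives from senders other than these $k-1$ nodes.
Average over the choice of the $k-1$ nodes, sum over $v$, and use $\sum_{v\in N_t}H(V_v\mid X_t)\ge H(U_t\mid X_t)$. We get
\begin{equation}\label{eq:waste}
\tau-\frac{k-1}{k}\,x_0\ge1+J .
\end{equation}

For each $t$ independently, choose a uniformly random set $Y_t$ of $k-r$ data nodes of group $t$.
For a given $Y_t$, define the \emph{weight} of a message in $U_t$ to be its entropy conditioned on the contents of $Y_t$ and on the earlier messages in $U_t$.
The list $U_t$ and the contents of $Y_t$ determine $X_t$, so these weights sum to $r+H(U_t\mid X_t)$.
Let $\hat x_0,\hat x_1,\hat y,\hat z$ be the expected total weights, divided by $\lambda r$, of the messages counted by $x_0,x_1,y,z_1$.
They sum to $1+J$.
Messages from $Y_t$ to $N_t$ have weight zero, so $\hat x_0\le\frac rkx_0$.
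Now \eqref{eq:waste} gives \eqref{eq:m1}.

Let $S$ be a set as in Lemma~\ref{lem:cut} whose new nodes are $\bigcup_{t\in\cA}N_t$ and which contains $Y_t$ for every $t\in\cA$.
Expand the conditional entropy in that lemma by the chain rule, in order of time.
For a message to $N_t$, the conditioning determines the contents of $Y_t$ and all earlier messages in $U_t$.
Each term is therefore at most the weight of its message, and the total weight entering $S$ is at least $K-o$.

Apply this to the set $S$ of Lemma~\ref{lem:first} with $e=r$, using $Y_t$ as the chosen data nodes for $t\in\cA$.
The weight of a message to $N_t$ depends only on $Y_t$, which is independent of all the other choices.
Taking expectations as before gives \eqref{eq:m2}.
For \eqref{eq:m3}, let $S$ consist of all new nodes, all parity nodes and all the sets $Y_t$, so that $K-o=\lambda r-g$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:total}]
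We use \eqref{eq:m2} at $(s,j)=(\kappa\mu,(1-\kappa)g)$ for suitable $\kappa\in(0,1]$.
If this point lies in $\Pi$, the inequality reads
\begin{equation}\label{eq:kappa}
\hat x_0+\frac{(1-\kappa)G}{\mu k}\,\hat x_1+\kappa\hat y+\kappa\hat z\ge1 .
\end{equation}
By \eqref{eq:Pi}, the point lies in $\Pi$ whenever $j\le s$.

Suppose first that $(k-1)g\le L$, and take $\kappa=r/(n-1)$.
Then $j\le s$, and the coefficient of $\hat x_1$ is at most $\kappa$, since $(k-1)G\le kL$.
By \eqref{eq:m1} and \eqref{eq:kappa}, $\tau\ge(n-1)/r$, as required.

Suppose next that $(k-1)g>L$ and $g\le r$.
Take $\kappa=g/(g+\mu)$, so that $j=s$, and put $\theta=\kappa(n-1)/r-1>0$.
Add $\theta$ times \eqref{eq:m3} to \eqref{eq:kappa}.
The coefficient of $\hat x_1$ becomes $(\kappa+(1-\kappa)r+\theta r)/k=\kappa$.
Hence $\kappa\tau\ge1+\theta-\theta g/(\lambda r)$, which is the required bound
\[
\lambda r\tau\ge\lambda(n-1)-\frac{(k-1)g-L}{r}.
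\]

Finally, suppose that $(k-1)g>L$ and $g>r$. We must show that $\tau\ge1+\mu k/G$.
Outside Case III this follows from Theorem~\ref{thm:region}, by comparing the values of $\tau$ at the generating points.
At $\Pin^0$ the value is $k\ge(n-1)/r$.
At $\Pout^0$ and at the point of Case I it is $1+\mu k/g$.
At the point of Case II it is $1+\mu k^2/\Delta$, where $\Delta=kG-r(g-k)<kG$.

In Case III with $L\ge k-\delta$, take $\kappa=G/(G+\mu k)\ge r/(n-1)$.
Since $G\ge(m+1)k$, we have $j=sgk/G\le sg/(m+1)$.
As $(m+1,g)\in\Pi$, it follows that $(s,j)\in\Pi$.
The coefficient of $\hat x_1$ in \eqref{eq:kappa} equals $\kappa$, so $\tau\ge1/\kappa$.

For the excluded parameters we have $L<k<(k-1)g$, so $\Pout$ has the least $\tau$ among the four points in Theorem~\ref{thm:region}.
By the construction in Section~\ref{sec:piggy} and Step~2 above, $\Pout$ is itself the image of a triple in $\cQ$.
The last assertion therefore follows from Theorem~\ref{thm:region}.
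\end{proof}

\begin{remark}
The exclusion cannot be dropped.
For $(\lambda,k,r,g)=(6,40,1,60)$, the triple $(8/3,1,2/5)$ lies in $\cQ$.
It gives $\tau=61/15$, which is less than the value $53/13$ in \eqref{eq:two}.
The comparison in the proof also shows that, in Cases I and II, no cooperative procedure minimizes both $\rho$ and $\tau$.
\end{remark}

\subsection{Arbitrary Procedures}

We now allow old nodes to receive messages, and we drop the assumption $r\le k$.

\begin{thm}\label{thm:general}
Suppose that $n\mid g$ or $g\ge(1+\sqrt\lambda)n$.
Then every procedure for stable split conversion of MDS codes, cooperative or not, has $T\ge T^*$.
Equality is attained by a cooperative procedure for suitable $\ell$.
\end{thm}

\begin{proof}[Proof of the lower bound]
The idea is to treat the parity nodes as $\gamma=g/n\ge1$ additional groups.
Put $\Lambda=\lambda+\gamma$.
We first construct a random integer $b$ with $0\le b\le\min\{\lambda,\gamma\}$ and
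\begin{equation}\label{eq:mom}
\Ex\,b=\bar b:=\frac{\lambda\gamma}{\Lambda},\qquad \Ex\,b(b-1)=\frac{\lambda\mu\gamma(\gamma-1)}{\Lambda(\Lambda-1)}.
\end{equation}
If $\gamma$ is an integer or $\gamma\ge\lambda$, give $b$ the probabilities $\binom\gamma b\binom{\lambda}{\lambda-b}/\binom\Lambda\lambda$.
They are nonnegative, and Vandermonde's identity gives \eqref{eq:mom}.

Otherwise $1+\sqrt\lambda\le\gamma<\lambda$.
The prescribed variance is $\bar b^2/(\Lambda-1)$, which is at least $1/4$ because $\bar b\ge\gamma/2$ and $\gamma^2\ge\Lambda-1$.
The prescribed second moment is $\bar b\lambda\gamma/(\Lambda-1)$, which is at most $\bar b(\gamma-1)$ because $(\gamma-1)^2\ge\lambda$.
In particular $\bar b\le\lfloor\gamma\rfloor$.
Consider two distributions with mean $\bar b$.
The one supported on $\{\lfloor\bar b\rfloor,\lceil\bar b\rceil\}$ has variance at most $1/4$.
The one supported on $\{0,\lfloor\gamma\rfloor\}$ has second moment $\bar b\lfloor\gamma\rfloor$.
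A suitable mixture of the two satisfies \eqref{eq:mom}.

Given $b$, choose $\lambda-b$ groups, $k$ of the $n$ nodes of each chosen group, and $bk$ parity nodes, all uniformly.
The resulting set $S$ has $K$ nodes and determines the data.
By Lemma~\ref{lem:cut}, the length entering $S$ is at least the number of new nodes in $S$.

Every node lies in $S$ with probability $\pi=K/(\Lambda n)$. Put
\[
\pi_0=\frac{k-1}{n-1},\qquad \pi_1=\frac{\mu k}{\mu n+g}.
\]
Two nodes of the same group both lie in $S$ with probability $\pi\pi_0$. From \eqref{eq:mom},
\[
\Ex\,(\lambda-b)(\lambda-b-1)=\frac{\lambda^2\mu^2}{\Lambda(\Lambda-1)},\qquad
\Ex\,b(\lambda-b)=\frac{\lambda^2\mu\gamma}{\Lambda(\Lambda-1)}.
\]
Hence the corresponding probability is $\pi\pi_1$ for nodes of different groups, and also for a parity node and a node of a group.
For two parity nodes it is $\pi\bigl((n-1)\pi_0+(g-n)\pi_1\bigr)/(g-1)$.
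Every message therefore enters $S$ with probability at most $\pi(1-\min\{\pi_0,\pi_1\})$.
Taking expectations gives $\tau\ge1/(1-\min\{\pi_0,\pi_1\})$, which is \eqref{eq:two}.
\end{proof}

\section{Constructions Attaining the Lower Bounds}\label{sec:constr}

The first three subsections complete the proofs of Theorems~\ref{thm:region}--\ref{thm:general}.
Their constructions are linear and cooperative, and old nodes send uncoded subsymbols.

To \emph{re-encode} a row of a group, one of its new nodes downloads the $k$ data subsymbols of that row and sends one parity to each of the other $r-1$ new nodes.
This costs $n-1$ subsymbols.
Re-encoding every row attains $\Pin$, and it attains $T^*$ when $(k-1)g\le L$.
Letting every new node download all the data of its group attains $\Pin^0$.

\subsection{The Point $\Pout$ and the Value $T^*$}\label{sec:piggy}

This construction works for all parameters.
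It uses piggybacks~\cite{RSR}, with the same row count and the same amounts read from each old node as in Maturana and Rashmi~\cite{MRsplit}.
We arrange the piggybacks so that each one is extracted by the new node that will store it.

\subsubsection{Construction of the initial code}
Let $\F_0$ be a field with at least $\max\{K+g,n\}$ elements.
Let $p_i$, $i\in[g]$, be the parity forms of a systematic $[K+g,K]$ Reed--Solomon code over $\F_0$.
Write $p_i=\sum_tp_{i,t}$, where $p_{i,t}$ involves only group $t$.
Let $f_j$, $j\in[r]$, be the parity forms of a systematic $[n,k]$ Reed--Solomon code over $\F_0$.
We work over $\F_0(\zeta)$, where $\zeta$ has degree $\lambda rg+1$ over $\F_0$.

Index the new nodes by $(t,j)\in[\lambda]\times[r]$.
Take one row labelled by each new node and $[g-r]^+$ unlabelled rows, for a total of $\ell_0=L+\max\{g,r\}$ rows.
Write $X[u]$ for row $u$ of the data and $X_t[u]$ for its part in group $t$.
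For each $t$, exactly $\max\{g,r\}$ rows carry no label from another group.
Choose distinct rows $u_{t,0},\ldots,u_{t,g-1}$ among these.
Parity node $i$ stores $p_i(X[u])$ in an unlabelled row $u$, and in row $(t,j)$ it stores
\[
p_i(X[t,j])+\zeta f_j(X_t[u_{t,i}]).
\]

\subsubsection{Conversion and the final codes}
New node $(t,j)$ downloads row $(t,j)$ from all $\mu k+g$ old nodes outside group $t$.
It subtracts the contributions of the other groups and divides by $\zeta$.
For each $i\in[g]$ it obtains
\[
f_j(X_t[u_{t,i}])+\zeta^{-1}p_{i,t}(X_t[t,j]),
\]
which it stores in row $u_{t,i}$.
It also sends $f_{j'}(X_{t'}[t,j])$ to every new node $(t',j')$ with $t'\ne t$, to be stored in row $(t,j)$.
The remaining $[r-g]^+$ rows of each group are re-encoded with the forms $f_j$.

To check the MDS property, consider the determinant of the linear map from the data to any $K$ old nodes.
It is a polynomial in $\zeta$ over $\F_0$ of degree at most $\lambda rg$.
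Its constant term is nonzero, because setting $\zeta=0$ gives an interleaved Reed--Solomon code.
By the choice of $\zeta$, the determinant is nonzero.
The same argument with $\zeta^{-1}$ applies to any $k$ nodes of a final code.

\subsubsection{Traffic and field size}
The total traffic is
\[
\lambda r(\mu k+g+L)+\lambda[r-g]^+(n-1)=\lambda(n-1)\ell_0-\lambda\bigl((k-1)g-L\bigr).
\]
This equals $T^*$ when $(k-1)g\ge L$. For $g\ge r$, the pair $(\rho,\xi)$ is $\Pout$.
If $q\ge\max\{n^I,n^F\}$, we may take $\F_0=\F_q$.
After the final codes are made equal as in Section~\ref{sec:prelim}, the subpacketization over $\F_q$ is $\lambda(\lambda rg+1)\ell_0$.

\subsection{The Point $\Pout^0$}

Let $r\le g$. We index rows by digit vectors, as in zigzag codes~\cite{TWB}.
The rows are the vectors $u\in[g]^\lambda$, and $u^{t\to i}$ denotes $u$ with digit $t$ replaced by $i$.
In row $u$, parity node $i$ stores
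\[
p_i(X[u])+\zeta\sum_{t:\,u_t<r}f_{u_t}(X_t[u^{t\to i}]).
\]
New node $(t,j)$ downloads the rows with $u_t=j$ from all old nodes outside its group.
This set of rows is closed under changing any other digit, so the node can cancel all other groups.
For each such $u$ and each $i$ it obtains $f_j(X_t[u^{t\to i}])+\zeta^{-1}p_{i,t}(X_t[u])$, which it stores in row $u^{t\to i}$.
This fills all its rows, with no exchange and with $\rho=(\mu k+g)/g$.
As before, all the codes are MDS if $\zeta$ has sufficiently large degree over $\F_0$.

\subsection{The Set $\cQ$}

Here we choose the procedure first, as a generic linear network code in the sense of~\cite{KM}.
We then define the initial code by the requirement that this procedure be correct.
The MDS property becomes a flow problem whose cuts are governed by the functions $\Phi_{a,w}$.

Rational triples are dense in $\cQ$, so fix a rational triple in $\cQ$.
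By Lemma~\ref{lem:Q} it satisfies \eqref{eq:feas}.
Put $\varepsilon=\nu-\beta$ and $\eta=1-L\beta$.
Choose $\ell_1$ such that $\beta\ell_1$, $\sigma\ell_1$ and $\varepsilon\ell_1$ are integers, and let $\ell=B\ell_1$ for a large integer $B$.

\subsubsection{Construction of the procedure and the codes}
Assign to each new node a set of $\sigma\ell$ rows and a subset of $\beta\ell$ of these rows.
Since $\lambda r\sigma\le1$, the sets for different nodes can be taken disjoint.
All coefficients below are independent indeterminates.
Each new node $v$ does the following.
\begin{enumerate}
\item It downloads its $\sigma\ell$ rows from every parity node, and its $\beta\ell$ rows from every data node outside its group.
\item For each other group $t$, it sends to each node of $N_t$ a list of $\beta\ell$ linear combinations of the subsymbols it downloaded from group $t$.
The receivers store these, so each new node stores $L\beta\ell$ subsymbols in this step.
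\item In each of $B+\lambda r$ rounds, it sends $\varepsilon\ell_1$ linear combinations of everything it has received to each new node outside its group.
\item It stores $\eta\ell$ linear combinations of everything it has received.
\end{enumerate}
The costs are $\rho=x+y$ and $\xi=L\beta+L\varepsilon(1+\lambda r/B)$, and the latter tends to $z$ as $B\to\infty$.

Regard all old subsymbols as independent variables.
A subsymbol stored by $v$ in step 4 is then a linear form $\varphi$ in these variables.
For each such $\varphi$, take a generic linear form $\varphi'$ in the data of the group of $v$, and make $\varphi-\varphi'=0$ a parity check of the initial code.
The inequality $\Phi_{\lambda,\lambda}\ge0$ gives $\eta\le g\sigma$, so the number of these checks is $\lambda r\eta\ell\le g\ell$.
Add fully generic checks until there are $g\ell$ in total.
On this code, every new node stores a linear function of the data of its own group, given by step 2 and by the forms $\varphi'$.
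These functions define the final codes.

It suffices to show that each determinant in the MDS conditions is a nonzero polynomial in the indeterminates.
Their product is then nonzero at some point over a large extension of $\F_q$.
For a final code, let step 2 compute the Reed--Solomon parities of the $L\beta\ell$ rows downloaded from the group, and let the forms $\varphi'$ be the Reed--Solomon parities of the other $\eta\ell$ rows.
This specialization is MDS, so the determinants for the final codes are nonzero polynomials.

\subsubsection{The MDS property of the initial code}
Fix a set $\cE$ of $g$ old nodes.
Since the added checks are generic, it is enough to find a specialization in which the checks $\varphi-\varphi'$ are linearly independent on the coordinates of $\cE$.
Consider the following network, with capacities in units of $\ell_1$.
\begin{itemize}
\item A source has an edge of capacity $1$ to each node of $\cE$.
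\item Each parity node in $\cE$ has an edge of capacity $\sigma$ to each new node.
\item For each new node $v$ and each other group $t$ there is a vertex $(v,t)$.
It has an edge of capacity $\beta$ from each node of $\cE$ in group $t$, an edge of capacity $\beta$ to each node of $N_t$, and an infinite edge to $v$.
\item Each new node has an edge of capacity $\varepsilon$ to each new node outside its group.
\item Each new node $v$ has an output vertex.
It has infinite edges from $v$ and from the nodes of $\cE$ in the group of $v$, and an edge of capacity $\eta$ to the sink.
\end{itemize}

\begin{lemma}\label{lem:flow}
This network has a flow of value $\lambda r\eta$.
\end{lemma}

\begin{proof}
The minimum cut with the smallest sink side is unique, so it is invariant under permutations of the new nodes within each group.
Let $\cA$ be the set of groups whose output vertices lie on the sink side.
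Let $\cW$ be the set of groups whose new nodes lie there.
The infinite edges force $\cA\subseteq\cW$. Write $a=|\cA|$ and $w=|\cW|$.
If $a=0$, the capacity is at least $\lambda r\eta$, so assume $a\ge1$.

Nodes of $\cE$ in a group of $\cA$ must lie on the sink side.
Any other node of $\cE$ can be moved to the source side without increasing the capacity, because its finite outgoing edges have total capacity at most $1$.
Let $\cE$ contain $p$ parity nodes and $j_t$ data nodes of group $t$.
For $t\notin\cA$, a vertex $(v,t)$ contributes $j_t\beta$ if the group of $v$ is in $\cW$.
It contributes at least $\min\{j_t,r\}\beta$ if $t\in\cW$ and the group of $v$ is not.
Hence the capacity is at least $pwr\sigma+w(\lambda-w)r^2\varepsilon+\sum_tc_t$, where
\[
c_t=\begin{cases}
j_t,& t\in\cA,\\
r\eta+(w-1)rj_t\beta+(\lambda-w)r\min\{j_t,r\}\beta,& t\in\cW\setminus\cA,\\
r\eta+wrj_t\beta,& t\notin\cW.
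\end{cases}
\]
If $t\in\cW\setminus\cA$ and $j_t<r$, then $c_t=r\eta+j_tL\beta\ge j_t$.
Moving $t$ into $\cA$ does not increase the expression, so we may assume $\min\{j_t,r\}=r$ on $\cW\setminus\cA$.

Each node of $\cE$ now contributes one of the amounts
\[
(w-1)r\beta\le wr\beta\le wr\sigma\le1,
\]
according to whether it lies in a group of $\cW\setminus\cA$, lies in a group outside $\cW$, is a parity node, or lies in a group of $\cA$.
With $b,d,j$ as in \eqref{eq:Phi}, at most $j$ nodes are of the first kind and at most $d$ are of the first two kinds.
The capacity is therefore at least
\[
(\lambda-a)r\eta+r\Bigl(\bigl[wd-j+b(\lambda-w)r\bigr]\beta+w(g-d)\sigma+w(\lambda-w)r\varepsilon\Bigr).
\]
By \eqref{eq:Phi2}, this equals $\lambda r\eta+r\Phi_{a,w}\ge\lambda r\eta$. The max-flow min-cut theorem finishes the proof.
\end{proof}

All finite capacities are integers after multiplication by $\ell_1$.
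We can thus take $\lambda r\eta\ell_1$ simple source--sink paths that together respect them.
Each path uses fewer than $\lambda r$ edges between new nodes.
Take $B$ copies of every path, and let copy $i\in\{1,\ldots,B\}$ cross its $i'$-th such edge in round $i+i'-1$ of step 3.
In any round, at most one copy of each path uses a given edge, so the message lengths are respected.

Assign distinct subsymbols of $\cE$ to these copies.
A copy that leaves its node of $\cE$ by a finite edge gets one of the subsymbols downloaded along that edge.
A copy that goes directly to an output vertex gets any remaining subsymbol of its node.
This is possible because at most $\ell$ copies pass through that node.
Set the coefficients to $0$ or $1$ so that each subsymbol is forwarded along its copy to a separate check, entering through $\varphi$ or $\varphi'$ according to the last edge used.
Each check then has a single entry $\pm1$ on the coordinates of $\cE$, and these entries lie in distinct columns.
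The checks are independent, so the initial code is MDS for generic coefficients.
Hence $(x+y,z)\in\cR$, which completes the proof of Theorem~\ref{thm:region}.

\subsection{Relaying by Old Nodes Can Help}\label{sec:example}

Theorem~\ref{thm:general} does not extend to all parameters.
Take $\lambda=k=2$ and $r=g=1$, so that $T^*=4\ell$, and let $\ell=5$.
The data nodes store $a,a'$ in one group and $b,b'$ in the other, with subsymbols indexed by $1,\ldots,5$. Put
\[
F(a,a')=(a_3+a_2',\ a_3'+a_1),\qquad D(a,a')=(a_4+a_4',\ a_5+a_5').
\]
The parity node stores
\[
\bigl(D(a,a')+F(b,b'),\ \ F(a,a')+D(b,b'),\ \ a_2+a_1'+b_2+b_1'\bigr).
\]
The data nodes of the first group send $a_1$ and $a_2'$ to each other.
They send $a_2+a_2'$ and $a_1+a_1'$ to their own new node, and the two entries of $F(a,a')$ to the other new node.
That node passes the sum of these entries to the first new node.
The second group does the same.
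Each new node also downloads two parity subsymbols and removes $F$ from them.
The first new node then holds
\[
\bigl(a_1+a_1',\ \ a_2+a_2',\ \ a_3+a_3'+a_1+a_2',\ \ D(a,a')\bigr).
\]
The initial and final parities are invertible in each of their data nodes, so the codes are MDS over every field.
The traffic is $18$ subsymbols, whereas every cooperative procedure needs at least $20$ by Theorem~\ref{thm:total}.

\section{Conclusion}\label{sec:concl}

For stable cooperative splits of MDS codes, we found the optimal total traffic when $r^F\le k^F$, and the full read--exchange tradeoff when in addition $r^F\le r^I$.
When $n^F\mid r^I$ or $r^I\ge(1+\sqrt\lambda)n^F$, the value \eqref{eq:main} is optimal among all procedures.

The optimum for arbitrary procedures remains open for the other parameters, and Section~\ref{sec:example} shows that it can be smaller than the cooperative optimum.
We have not determined the full tradeoff for $r^I<r^F$ or for $r^F>k^F$.
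Our construction for the set $\cQ$ is not explicit and approaches its exchange bandwidth only as $\ell$ grows, so explicit codes for this part of the tradeoff would also be of interest.

\end{document}
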